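# Sensitivity Analysis of ω-Regular Robust Markov Chains with Relative Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

In a robust Markov chain (RMC), an environment that sees the whole history chooses each transition distribution from an uncertainty set. We ask how much uncertainty it needs to break an ω-regular specification. We assume relative uncertainty: each transition probability of a nominal chain with $m$ states may change by a factor $1\pm\varepsilon$, so supports are preserved. The known bound on the loss of value goes through deterministic parity automata. It is doubly exponential both for LTL formulas and for alternating automata. We show that the two formalisms behave differently.

First, an LTL formula with $n$ temporal subformulas loses at most $2^{O(n)}m\varepsilon$, which is optimal up to the constant in the exponent. Second, on a fixed chain, an alternating automaton with $n$ states can lose a constant at radius $2^{-2^{\Omega(n)}}$, and an unambiguous automaton can do so at radius $2^{-\Omega(\sqrt n)}$. These two lower bounds depend on adaptivity: at the same radii, a memoryless environment has a vanishing effect.

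## 1 Introduction

**Robust Markov Chains.** Robust Markov decision processes (RMDPs) describe systems whose transition probabilities are known only approximately. Asadi et al. (2026) compute their exact values for parity objectives under linearly defined uncertainty sets. Their central subroutine solves RMCs, where only the environment makes choices. An RMC with singleton uncertainty sets is an ordinary Markov chain (MC). With large uncertainty sets, it is as general as an MDP controlled by the environment.

**Succinct ω-Regular Objectives.** Asadi et al. treat a general ω-regular objective by taking a product with a deterministic parity automaton. For linear temporal logic (LTL), that automaton can be doubly exponentially large (Kupferman and Vardi 2005). This affects the model as well as the running time. A positional environment in the product can make a different error in every automaton state, and these errors can reinforce one another.

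**Sensitivity Analysis.** We ask how far this reinforcement can go. Let every transition probability be uncertain by a factor $1\pm\varepsilon$, and call the largest loss of value per unit of $\varepsilon$ the *sensitivity*. The best general bound we know of combines positional optimality (Asadi et al. 2026) with the perturbation theorem of Chatterjee (2012). For a chain with $m$ states and a deterministic automaton with $D$ states, it gives sensitivity $O(mD)$. This is $m\,2^{2^{O(n)}}$ for LTL formulas and alternating automata of size $n$.

**Contributions.** For relative uncertainty we prove the following.

1. An LTL formula with $n$ future or past temporal subformulas has sensitivity at most $36\cdot72^n m$. For small $\varepsilon$ the error bound is relative, so it also applies to rare events. The linear dependence on $m$ and the exponential dependence on $n$ are necessary simultaneously.

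2. For alternating parity automata, we give a bound that is doubly exponential only in the size of the largest strongly connected component.

3. The double exponential for alternating automata cannot be removed, even on a fixed nine-state chain. On that chain, unambiguous automata with $n$ states have sensitivity $2^{\Omega(\sqrt n)}$, although memoryless environments change the same probabilities by only $n^{O(1)}\varepsilon$.

LTL translates into unambiguous automata of exponential size. The third result shows that this size bound cannot explain the first. Our proof instead uses an invariant, stated in terms of martingales, that weakens by a constant factor for each temporal operator.

**Related Work.** The closest result is that of Chatterjee (2012), which builds on Freidlin and Wentzell (1984) and Solan (2003). It compares two fixed models, as does the perturbation analysis of Chen et al. (2014). No bound holds uniformly over all LTL formulas (Daca et al. 2016; Bazille et al. 2020). Model checking of interval chains is studied by Chatterjee, Sen and Henzinger (2008) and by Benedikt, Lenhardt and Worrell (2013).

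On ordinary MCs, determinization can be avoided for LTL (Courcoubetis and Yannakakis 1995), alternating Büchi automata (Bustan, Rubin and Vardi 2004) and unambiguous automata (Baier et al. 2016). We use the chain transformation of Courcoubetis and Yannakakis. What we add is its analysis under a history-dependent environment.

Our environments generalize the sources of Santha and Vazirani (1986). The fact that a deterministic automaton needs $\Omega(1/\varepsilon)$ states to detect bias $\varepsilon$ in a fair coin goes back to Hellman and Cover (1970). Our lower bound nests small Moran processes (Moran 1958), in the spirit of the amplifiers of selection of Lieberman, Hauert and Nowak (2005).

## 2 Preliminaries and Model Description

**MCs.** An MC $N=(S,\iota,P)$ has a finite set of labelled states, an initial distribution and a transition matrix. We also write $N$ for its law on paths $s_1s_2\cdots$. A *history* is a finite path of positive probability, possibly empty. We write $N(s\mid h)$ for the probability that $s$ follows $h$. A *process over $N$* is any probability measure $Q$ on paths under which all prefixes are almost surely histories of $N$.

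**RMCs and Policies.** An RMC assigns to each state $s$ a set $\mathcal P(s)$ of distributions over $S$. An environment policy $\tau$ chooses a member of $\mathcal P(s)$ after each history ending in $s$. Together with $\iota$, it induces a measure $\Pr^\tau$. A policy has *$\mu$ memory states* if its choice depends only on the current state and on a deterministic $\mu$-state automaton reading the history.

**Model Assumption.** Given a nominal MC $N$ with $m$ states and a radius $0\le\varepsilon<1$, we study the RMC $\mathcal R_\varepsilon$ with the linearly defined sets
$$\mathcal P(s)=\{p\in\Delta(S): |p(s')-P(s,s')|\le\varepsilon P(s,s')\text{ for all }s'\}.$$
These contain the $L_1$ and $L_\infty$ balls of radius $\varepsilon p_{\min}$ restricted to the nominal support, where $p_{\min}$ is the least positive entry of $P$. The restriction on supports matters. A new edge into an unsafe state, however unlikely, can lower a safety value from $1$ to $0$.

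**Objectives and Values.** The value of an objective $\varphi$ is $v_\varepsilon(\varphi)=\inf_\tau\Pr^\tau[\varphi]$, so $v_0(\varphi)=N[\varphi]$. LTL has Boolean connectives, the future operators $\mathsf X$ and $\mathsf U$, and the past operators "yesterday" and "since". A Büchi automaton is *unambiguous* if no word has two accepting runs. Transitions of an *alternating* automaton are positive Boolean formulas over its states. Its *components* are the strongly connected components of the graph linking each state to those occurring in its transitions.

**Problem Statement.**

> Bound the *sensitivity* $\displaystyle\sup_{0<\varepsilon<1}\frac{v_0(\varphi)-v_\varepsilon(\varphi)}{\varepsilon}$ in terms of $m$ and the size of a description of $\varphi$.

## 3 Sensitivity Analysis of LTL Objectives

We evaluate an objective by repeatedly annotating the path. We then define a notion of closeness between $\Pr^\tau$ and $N$ that survives each annotation.

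### 3.1 Layered Objectives

**Definition 1.** A *pass* annotates each word $a_1a_2\cdots$ with values $b_1b_2\cdots$ from a finite set $B$, in one of two ways.

- In a *forward* pass, $b_1$ is a function of $a_1$, and $b_{t+1}$ is a fixed function of $(b_t,a_t,a_{t+1})$. Its *cost* is $2|B|$.
- In a *backward* pass, $b_t=\beta(a_ta_{t+1}\cdots)$, where every set $\beta^{-1}(b)$ is ω-regular. Moreover, $b_t=g_{a_ta_{t+1}}(b_{t+1})$ for fixed maps $g_{aa'}\colon B\to B$. Let $d\ge2$ bound, for each $b$, the number of distinct sets $g^{-1}(b)$ as $g$ ranges over compositions of these maps, including the identity. The *cost* is $12d|B|$.

A *layered objective* is given by a sequence of passes, each reading the word with all earlier annotations, and a condition on the first letter of the final word. Its cost is the product of the costs of its passes.

The next lemma is proved in Appendix A.

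**Lemma 2.** *An LTL formula with $n$ distinct temporal subformulas is a layered objective of cost at most $72^n$. An alternating parity automaton with components of sizes $w_1,\dots,w_r$ defines one of cost at most $\prod_i 12\cdot2^{w_i+2^{w_i}}$.*

### 3.2 Closeness

It is tempting to track the relative error of the one-step probabilities through the passes. However, a single "until" annotation can multiply this error by the number of states. Iterating that estimate would give a factor $m^n$. We track instead how much a nominal martingale can drift under the true law.

**Sampled Variation.** Fix a process $Q$ over $N$. Expectations are under $Q$ unless marked otherwise. A *martingale* always means a martingale of the nominal chain, that is, a real function on histories with
$$Z(h)=\sum_sN(s\mid h)Z(hs).$$
Write $Z_t=Z(s_1\cdots s_t)$. We call $Z$ a *test* if it is constant after some fixed time, and *summable* if $\mathbb E\sum_t|Z_{t+1}-Z_t|<\infty$. In both cases $Z_\infty=\lim_tZ_t$ exists $Q$-almost surely.

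The *sampling times* of $T\subseteq S$ are $t_0=0$ followed by the successive times $t_1,t_2,\dots$ of visits to $T$. We set $t_j=\infty$ once no visits remain. Define
$$\operatorname{var}_T(Z)=\sum_{j\ge1}|Z_{t_j}-Z_{t_{j-1}}|,\qquad V_k(Z)=\max_{|T|\le k}\mathbb E\operatorname{var}_T(Z).$$
We write $\operatorname{var}_s$ when $T=\{s\}$. By the triangle inequality, $\operatorname{var}_T(Z)$ is subadditive in $Z$ and increasing in $T$.

**Definition 3.** $Q$ is *$(\eta,k)$-close* to $N$ if every test satisfies
$$|\mathbb EZ_\infty-Z_0|\le\eta V_k(Z).\tag{1}$$
It is *$\eta$-close* if it is $(\eta,1)$-close.

Inequality (1) extends to summable martingales. Indeed, stopping $Z$ at time $H$ changes $\mathbb EZ_\infty$ and $V_k(Z)$ by at most $\mathbb E\sum_{t\ge H}|Z_{t+1}-Z_t|$, which tends to $0$.

The following three lemmas are proved in Appendix B. The first lists consequences of closeness.

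**Lemma 4.** *Let $Q$ be $\eta$-close to $N$ with $\eta<1$.*

1. *If $p=N[s_1\in A]$ and $q=Q[s_1\in A]$ for some $A\subseteq S$, then $|q-p|\le\eta\,(q(1-p)+p(1-q))$.*
2. *Every history $h$ has positive $Q$-probability. Given $h$, the law of the remaining path under $Q$ is $\eta$-close to its law under $N$.*
3. *Under $Q$, a bottom strongly connected component (BSCC) of $N$ is reached in finite expected time. Every ω-regular set that is $N$-null is $Q$-null.*

**Splitting.** Annotation replaces one state by several. The second lemma returns to sampling at a single state, with a loss that does not depend on $|S|$.

**Lemma 5.** *Let $Q$ be $(\eta,k)$-close with $k\eta\le1/18$. Then $V_k(Z)\le\frac65kV_1(Z)$ for every summable $Z$. In particular, $Q$ is $\frac65k\eta$-close.*

The size of the chain enters only through the third lemma.

**Lemma 6.** *If $m\varepsilon\le1/20$, then $\Pr^\tau$ is $2m\varepsilon$-close to $N$ for every policy $\tau$ of $\mathcal R_\varepsilon$.*

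**Annotation.** The main step, proved in Appendix C, is that passes preserve closeness.

**Lemma 7.** *Let $Q$ be $\eta$-close to $N$, and apply a pass of cost $c$ with $c\eta\le1/18$. The annotated path under $N$ is a finite MC $N'$. Its law $Q'$ under $Q$ is a process over $N'$ that is $c\eta$-close to $N'$.*

For a backward pass, we project a test of $N'$ onto unannotated histories. The projection must estimate annotations that the path has not yet revealed. At visits to one fixed state, the estimated probability of a given annotation value takes at most $d$ values. This limits the extra variation.

### 3.3 The Sensitivity Bound

**Theorem 8.** *Let $\varphi$ be a layered objective of cost $C$, and let $p=v_0(\varphi)$. If $Cm\varepsilon\le1/36$, then every policy $\tau$ of $\mathcal R_\varepsilon$ satisfies*
$$|\Pr\nolimits^\tau[\varphi]-p|\le5Cm\varepsilon\cdot\min\{p,1-p\}.$$
*Consequently, the sensitivity is at most $36Cm$. For an LTL formula with $n$ temporal subformulas, one may take $C=72^n$.*

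*Proof.* Put $q=\Pr^\tau[\varphi]$ and $\eta=2Cm\varepsilon\le1/18$. Apply Lemma 6, and then Lemma 7 once per pass. The fully annotated process is $\eta$-close to the fully annotated chain, and $\varphi$ depends only on its first state. Lemma 4(1) gives
$$|q-p|\le\eta(p+q)\le\eta(2p+|q-p|).$$
Hence $|q-p|\le2\eta p/(1-\eta)\le5Cm\varepsilon p$. The same argument applies to $1-p$ and $1-q$. If $Cm\varepsilon>1/36$, the loss is trivially at most $36Cm\varepsilon$. ∎

For future LTL at these radii, the nominal value therefore approximates the robust value with relative error $5\cdot72^nm\varepsilon$. It is computable in time exponential in the formula and polynomial in the chain (Courcoubetis and Yannakakis 1995), without building a deterministic automaton.

Taking $\ell\ge k$ in the next statement, proved in Appendix A, shows that the form $2^{O(n)}m$ is optimal.

**Proposition 9.** *For all $k,\ell\ge1$, some LTL formula with $O(k)$ distinct subformulas has sensitivity at least $\ell2^k/3$ on an MC with $O(k+\ell)$ states.*

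The theorem also applies to fixed controllers.

**Corollary 10.** *Consider an RMDP with $m$ states and relative radius $\varepsilon$ at every state-action pair, and an LTL formula with $n$ temporal subformulas. Suppose a deterministic agent policy with $\mu$ memory states satisfies the formula with nominal probability $p$. If $\gamma=72^nm\mu\varepsilon\le1/36$, the policy guarantees at least $p-5\gamma\min\{p,1-p\}$ against every environment.*

*Proof.* Fixing the policy gives an RMC of relative radius $\varepsilon$ with $m\mu$ states. Apply Theorem 8. ∎

## 4 Sensitivity Analysis of Unambiguous and Alternating Automata

We now construct an objective on which small errors do reinforce one another. The path drives a program that copies bits between registers without inspecting them. An automaton only needs to trace where the output came from. The environment, in contrast, can exploit the contents of all registers.

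**The Chain.** Let $N^\star$ have nine states: two *coins* $\mathsf L,\mathsf R$, a state $\uparrow$, and the six permutations of $\{1,2,3\}$. It starts at a uniform coin. From a coin or from $\uparrow$, it moves to $\uparrow$ with probability $\theta=1/1000$, and otherwise to a uniform permutation. From a permutation it moves to a uniform coin.

**The Objective.** Algorithm 1 consumes the path from left to right. Let $\varphi_k$ be the event that $\mathsf{Duel}_k(1,0)$ returns $1$.

> **Algorithm 1: $\mathsf{Duel}_j(x,y)$**
>
> 1. If $j=0$, read a coin. Return $x$ on $\mathsf L$ and $y$ on $\mathsf R$.
> 2. Set local registers $(r_1,r_2,r_3)\gets(x,x,y)$.
> 3. Set $r_1\gets\mathsf{Duel}_{j-1}(r_1,r_2)$.
> 4. Read the next state. If it is $\uparrow$, return $r_3$.
> 5. Otherwise it is a permutation. Apply it to the registers and go to line 3.

**Amplification.** Whenever the arguments of $\mathsf{Duel}_0$ differ, let the environment favour the coin that returns $0$. At each level, the number of zeros then performs a biased walk on $\{0,1,2,3\}$. The result of the walk is more biased than its steps, so the bias grows geometrically with the level.

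**Lemma 11.** *For $k\ge1$ we have $v_0(\varphi_k)=0.666$. If $100\cdot0.77^k\le\varepsilon<1$, then $v_\varepsilon(\varphi_k)\le0.1$.*

**Succinctness.** Each level has a single call site and three registers. Tracing the output backwards therefore needs little memory.

**Lemma 12.** *The objective $\varphi_k$ is recognized by an unambiguous Büchi automaton with $O(k^2)$ states. Up to paths of probability zero under every policy, it is also recognized by an alternating Büchi automaton with $O(\log k)$ states and total size $(\log k)^{O(1)}$.*

**Adaptivity.** An environment with little memory cannot produce the amplification.

**Lemma 13.** *If $\tau$ has $\mu$ memory states, then $|\Pr^\tau[\varphi_k]-v_0(\varphi_k)|=O(\mu^2k^4\varepsilon)$.*

These lemmas are proved in Appendix D. Taking $\varepsilon=100\cdot0.77^k$ with $k\ge18$ gives the following.

**Theorem 14.** *On the fixed chain $N^\star$, there are unambiguous Büchi automata with $n$ states and sensitivity $2^{\Omega(\sqrt n)}$. There are also alternating Büchi automata with $n$ states, total size $n^{O(1)}$, and sensitivity $2^{2^{\Omega(n)}}$.*

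*The values fall from $0.666$ to at most $0.1$ at radii $2^{-\Omega(\sqrt n)}$ and $2^{-2^{\Omega(n)}}$, respectively. At these radii, a policy causing a constant loss needs $2^{\Omega(\sqrt n)}$ and $2^{2^{\Omega(n)}}$ memory states, respectively.*

## 5 Conclusion and Future Works

Under relative uncertainty, the worst-case sensitivity of an RMC is singly exponential for LTL and doubly exponential for alternating automata. Among alternating automata, the second exponential requires large components. We have not optimized the constant $72$, and the best base for LTL remains open. So does the question of whether unambiguous automata can reach sensitivity $2^{\Omega(n)}$ on a fixed chain.

## References

Asadi, A.; Chatterjee, K.; Kafshdar Goharshady, E.; Karrabi, M.; Montaseri, A.; and Shafiee, A. 2026. Quantitative Analysis of ω-Regular Robust MDPs. arXiv:2608.25968.

Baier, C.; Kiefer, S.; Klein, J.; Klüppelholz, S.; Müller, D.; and Worrell, J. 2016. Markov Chains and Unambiguous Büchi Automata. *CAV*.

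Bazille, H.; Genest, B.; Jegourel, C.; and Sun, J. 2020. Global PAC Bounds for Learning Discrete Time Markov Chains. *CAV*.

Benedikt, M.; Lenhardt, R.; and Worrell, J. 2013. LTL Model Checking of Interval Markov Chains. *TACAS*.

Bustan, D.; Rubin, S.; and Vardi, M. Y. 2004. Verifying ω-Regular Properties of Markov Chains. *CAV*.

Chandra, A. K.; Kozen, D.; and Stockmeyer, L. J. 1981. Alternation. *J. ACM* 28.

Chatterjee, K. 2012. Robustness of Structurally Equivalent Concurrent Parity Games. *FoSSaCS*. arXiv:1107.2009.

Chatterjee, K.; Sen, K.; and Henzinger, T. A. 2008. Model-Checking ω-Regular Properties of Interval Markov Chains. *FoSSaCS*.

Chen, T.; Feng, Y.; Rosenblum, D. S.; and Su, G. 2014. Perturbation Analysis in Verification of Discrete-Time Markov Chains. *CONCUR*.

Courcoubetis, C.; and Yannakakis, M. 1995. The Complexity of Probabilistic Verification. *J. ACM* 42.

Daca, P.; Henzinger, T. A.; Křetínský, J.; and Petrov, T. 2016. Linear Distances between Markov Chains. *CONCUR*. arXiv:1605.00186.

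Freidlin, M. I.; and Wentzell, A. D. 1984. *Random Perturbations of Dynamical Systems*. Springer.

Hellman, M. E.; and Cover, T. M. 1970. Learning with Finite Memory. *Ann. Math. Statist.* 41.

Kupferman, O.; and Vardi, M. Y. 2005. From Linear Time to Branching Time. *ACM Trans. Comput. Log.* 6.

Lieberman, E.; Hauert, C.; and Nowak, M. A. 2005. Evolutionary Dynamics on Graphs. *Nature* 433.

Moran, P. A. P. 1958. Random Processes in Genetics. *Proc. Cambridge Philos. Soc.* 54.

Santha, M.; and Vazirani, U. V. 1986. Generating Quasi-Random Sequences from Semi-Random Sources. *J. Comput. Syst. Sci.* 33.

Solan, E. 2003. Continuity of the Value of Competitive Markov Decision Processes. *J. Theoret. Probab.* 16.

## A Proofs of Lemma 2 and Proposition 9

**Proof of Lemma 2.** Use one pass with $B=\{0,1\}$ for each temporal subformula, innermost first. The truth values of its arguments are then functions of the current annotated letter.

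- For $\psi_1\mathsf U\psi_2$, the map $g_{aa'}$ is constantly $1$ if $a$ satisfies $\psi_2$, the identity if $a$ satisfies $\psi_1\wedge\neg\psi_2$, and constantly $0$ otherwise.
- For $\mathsf X\psi$, the map is constantly the truth value of $\psi$ at $a'$.

In both cases the only possible preimages of $b$ are $\emptyset$, $\{b\}$ and $B$. The cost is thus $12\cdot3\cdot2=72$. Past operators are forward passes of cost $4$.

For an alternating automaton, process each component after all other components reachable from it. For a component of size $w$, let $\beta\in\{0,1\}^w$ record which of its states accept. Here a move to an already processed state is decided by the bit recorded for that state in the next letter. The sets $\beta^{-1}(b)$ are ω-regular. On correctly annotated words, $\beta$ gives the true acceptance bits, because parity conditions ignore finite prefixes. Unfolding one transition gives the maps $g_{aa'}$, and we take $d=2^{|B|}=2^{2^w}$. ∎

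**Proof of Proposition 9.** The chain runs in rounds. A round begins at a state labelled $\#$ and emits a $k$-bit address using fair coins. It then runs a symmetric walk from $0$ until the walk hits $\pm\ell$. The initial round is marked *first*, and each later round is marked independently with probability $1/2$. The marks divide the rounds into independent, identically distributed groups.

A group is *good* if its addresses are exactly $0,1,\dots,2^k-1$ in order and all its walks end on the same side. The objective is that the walks of the earliest good group end at $+\ell$.

At a position labelled $\#$, address bit $i$ is read using $\mathsf X^i$. One until formula, $\mathit{up}$, says that this round's walk ends at $+\ell$. A formula $\psi$ is evaluated in the next round by $\mathsf X(\neg\#\,\mathsf U\,(\#\wedge\psi))$. Hence $O(k)$ subformulas express the property $\mathit{ok}$ that one of the following holds:

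- the address is $2^k-1$ and the next round is marked;
- the address is smaller, and the next round is unmarked, has the next address, and has the same value of $\mathit{up}$.

Put
$$\mathit{good}=\mathit{first}\wedge(\text{address}=0)\wedge\mathit{ok}\wedge\mathsf X((\#\to\mathit{ok})\,\mathsf U\,\mathit{first}).$$
The objective is $\neg\mathit{good}\,\mathsf U\,(\mathit{good}\wedge\mathit{up})$. Its nominal value is $1/2$ by symmetry.

Let the environment give every upward step probability $(1-\varepsilon)/2$. The odds that a walk ends at $+\ell$ become $\big(\frac{1-\varepsilon}{1+\varepsilon}\big)^\ell\le e^{-2\varepsilon\ell}$. The odds of the objective are the $2^k$-th power of these odds. At $\varepsilon=1/(\ell2^k)$, its probability is at most $1/(1+e^2)<1/6$. The loss exceeds $1/3$. ∎

## B Proofs of Lemmas 4, 5 and 6

**Proof of Lemma 4.** For (1), use the test with $Z_0=p$ and $Z_t=\mathbf 1[s_1\in A]$ for $t\ge1$. Its sampled variation is always $|Z_1-Z_0|$, which has expectation $q(1-p)+p(1-q)$.

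For (2), suppose $Q[h]>0$, and let $Z$ be a test for the nominal chain after $h$. Define $\widetilde Z(hu)=Z(u)-Z_0$, and let $\widetilde Z=0$ on all histories not extending $h$. This is a test for $N$. Both sides of (1) for $\widetilde Z$ equal $Q[h]$ times the corresponding conditional quantities for $Z$. So the conditional law is $\eta$-close.

Applying part (1) to this conditional law gives
$$Q(s\mid h)\ge\frac{1-\eta}{1+\eta}N(s\mid h).\tag{2}$$
Induction on length now shows that every history has positive $Q$-probability.

For (3), take the product of $N$ with any finite deterministic automaton. By (2), each outgoing edge is taken with conditional probability bounded below by a positive constant. Thus, under both $N$ and $Q$, a BSCC is reached in finite expected time, and almost surely all its states are visited infinitely often. The two measures reach the same BSCCs with positive probability. Choosing a deterministic parity automaton for the given ω-regular set proves the claim. ∎

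**Proof of Lemma 5.** Fix a summable $Z$ and abbreviate $V_l(Z)$ to $V_l$. We first show that every partition $T=T_1\cup\dots\cup T_r$ satisfies
$$\mathbb E\operatorname{var}_T(Z)\le\sum_{i=1}^r\mathbb E\operatorname{var}_{T_i}(Z)+r\eta V_{|T|+k}.\tag{3}$$

Fix $i$, and let $t_0,t_1,\dots$ be the sampling times of $T_i$. For finite $t_j$, let $u_j\le t_{j+1}$ be the next sampling time of $T$, and let $\xi_j$ be the sign of $Z_{u_j}-Z_{t_j}$. Define $W_0=0$ and
$$W_{t+1}-W_t=\begin{cases}\xi_j(Z_{t+1}-Z_t)&\text{if }u_j\le t<t_{j+1}\text{ for some }j,\\0&\text{otherwise.}\end{cases}$$
The multiplier of $Z_{t+1}-Z_t$ lies in $[-1,1]$ and is determined by $s_1\cdots s_t$. Hence $W$ is a summable martingale. Moreover,
$$\sum_j|Z_{u_j}-Z_{t_j}|=\sum_j\xi_j(Z_{t_{j+1}}-Z_{t_j})-W_\infty\le\operatorname{var}_{T_i}(Z)-W_\infty.\tag{4}$$

The multiplier is constant between consecutive sampling times of $T$. So for every $U\subseteq S$,
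$$\operatorname{var}_U(W)\le\operatorname{var}_{U\cup T}(W)\le\operatorname{var}_{U\cup T}(Z).$$
Closeness gives $|\mathbb EW_\infty|\le\eta V_{|T|+k}$. Every term of $\operatorname{var}_T(Z)$ occurs on the left of (4) for some $i$. Taking expectations and summing over $i$ proves (3).

Next we show by downward induction that $V_{2l}\le3V_l$ for all $l\ge k$. This is immediate when $l\ge|S|$. Suppose it holds with $2l$ in place of $l$. Then (3) with two parts gives
$$V_{2l}\le2V_l+2\eta V_{4l}\le2V_l+6\eta V_{2l}\le2V_l+\tfrac13V_{2l},$$
which proves it for $l$.

Finally, partitioning into singletons gives
$$V_k\le kV_1+k\eta V_{2k}\le kV_1+\tfrac16V_k.$$
All these quantities are finite, so $V_k\le\frac65kV_1$. ∎

**Proof of Lemma 6.** Let $Q=\Pr^\tau$. For a test $Z$ and a history $h$ of length $t$, the martingale identity gives
$$\mathbb E[Z_{t+1}-Z_t\mid h]=\sum_s\big(Q(s\mid h)-N(s\mid h)\big)\big(Z(hs)-Z(h)\big).$$
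Also $|Q(s\mid h)-N(s\mid h)|\le\frac{\varepsilon}{1-\varepsilon}Q(s\mid h)$. Taking expectations and summing over $t$ shows that $Q$ is $(\frac\varepsilon{1-\varepsilon},m)$-close. Since $\frac{m\varepsilon}{1-\varepsilon}\le\frac1{19}$, Lemma 5 applies, and $\frac65\cdot\frac{m\varepsilon}{1-\varepsilon}\le2m\varepsilon$. ∎

## C Proof of Lemma 7

### C.1 Forward Passes

Let $N'$ be the product chain on $S\times B$. Histories of $N$ and $N'$ are in bijection, and so are their tests. Sampling at $s$ is the same as sampling at $\{s\}\times B$. Thus $Q'$ is $(\eta,|B|)$-close, and by Lemma 5 it is $\frac65|B|\eta$-close. ∎

### C.2 Martingales That Depend Only on the State

**Lemma 15.** *Let $Q$ be $\eta$-close with $\eta\le1/15$. Let $R$ be a nonnegative martingale with $R_t=r(s_t)$ for all $t\ge1$. Then $R$ is summable, $V_1(R)\le5R_0$, and $\mathbb ER_\infty\ge\frac23R_0$.*

*Proof.* The function $r$ is harmonic on reachable states, so it is constant on each reachable BSCC. Summability follows from Lemma 4(3).

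For $A\subseteq S$, let $R^A$ be $R$ stopped at the first visit to $A$. Put $\rho=\max_A\mathbb ER^A_\infty$. Before it is stopped, $R^A$ has the same value at all visits to a given state $s$. Therefore
$$\operatorname{var}_s(R^A)\le|R_0-R_\infty^{A\cup\{s\}}|+|R_\infty^{A\cup\{s\}}-R_\infty^A|.$$
By nonnegativity, $V_1(R^A)\le R_0+3\rho$. Closeness gives $\rho\le R_0+\eta(R_0+3\rho)$, and so $\rho\le\frac43R_0$.

Taking $A=\emptyset$ yields $V_1(R)\le5R_0$. Closeness then gives $\mathbb ER_\infty\ge(1-5\eta)R_0\ge\frac23R_0$. ∎

### C.3 Backward Passes

**The Annotated Chain.** This is the construction of Courcoubetis and Yannakakis. Let $p_s$ be the distribution of $\beta$ in the nominal chain started at $s$. Then
$$p_s(b)=\sum_{s',b':\,g_{ss'}(b')=b}P(s,s')\,p_{s'}(b').$$
The states of $N'$ are the pairs $(s,b)$ with $p_s(b)>0$, with initial probabilities $\iota(s)p_s(b)$. The transition from $(s,b)$ to $(s',b')$ has probability $P(s,s')p_{s'}(b')/p_s(b)$ if $g_{ss'}(b')=b$, and probability $0$ otherwise.

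Let $h$ be a history ending in $s$, and let $p_s(b)>0$. Write $h^b$ for the annotation of $h$ obtained by applying the maps backwards from the final value $b$. These are exactly the nonempty histories of $N'$. Telescoping gives $N'[h^b]=N[h]p_s(b)$, so $N'$ is the law of the annotated path under $N$.

The event that some $p_{s_t}(b_t)$ is zero is a countable union of $N$-null ω-regular sets. By Lemma 4(3) it is $Q$-null. Hence $Q'$ is a process over $N'$.

**Estimating One Annotation.** Fix a history $h$ of length $t\ge1$ ending in $s$, and fix $b\in B$. On extensions of $h$, define
$$R^{h,b}_u=N[b_t=b\mid s_1\cdots s_u]\qquad(u\ge t).$$
This is a martingale for the chain after $h$, with initial value $p_s(b)$. It equals $p_{s_u}(D_u)$, where
$$D_t=\{b\},\qquad D_{u+1}=g_{s_us_{u+1}}^{-1}(D_u).$$

The sets $D_u$ form a forward pass with at most $d$ values. By Lemma 4(2) and Section C.1, the continuation annotated with these sets is $(\eta,d)$-close to its nominal chain. Since $d\eta\le1/18$, Lemma 5 makes it $\frac1{15}$-close.

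In that chain $R^{h,b}$ depends only on the state. By Lemma 15 it is summable, with $V_1(R^{h,b})\le5p_s(b)$. The original state $s$ corresponds to at most $d$ annotated states, so Lemma 5 gives
$$\mathbb E[\operatorname{var}_s(R^{h,b})\mid h]\le6d\,p_s(b).\tag{5}$$
Here the variation is measured from time $t$.

The martingale takes finitely many values. By Lévy's zero-one law, it eventually equals $\mathbf 1[b_t=b]$, almost surely under $N$. Failure of this equality is an ω-regular event, so it is also $Q$-null. Together with the last assertion of Lemma 15, this gives
$$R^{h,b}_\infty=\mathbf 1[b_t=b]\quad Q\text{-a.s. on }h,\qquad p_s(b)\le\tfrac32Q[b_t=b\mid h].\tag{6}$$

**Projecting a Test.** Let $Z'$ be a test for $N'$ that is constant after time $H\ge1$. For any function $Y$ of the first $H$ annotated states, define the martingale
$$\widehat Y_t=\mathbb E_N[Y\mid s_1\cdots s_t].$$
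For $t\ge H$ we have $\widehat Y_t=\sum_bY(h^b)R^{h,b}_t$, where $h=s_1\cdots s_H$. Sums of this kind range over the $b$ for which $h^b$ is defined. Thus $\widehat Y$ is summable, and by (6), $\widehat Y_\infty=Y$ almost surely under $Q$.

Let $Z$ be this projection for $Y=Z'_H$. Then $Z_0=Z'_0$, and closeness of $Q$ gives
$$|\mathbb EZ'_\infty-Z'_0|\le\eta V_1(Z).\tag{7}$$

Fix $s$, and let $t_0,t_1,\dots$ be its sampling times. Put $Y^j=Z'_{t_j}-Z'_{t_{j-1}}$. Each $Y^j$ depends only on the first $H$ annotated states, and $Y^j=0$ for $j>H$. Therefore
$$Z=Z_0+\sum_{j=1}^H\widehat{Y^j}.$$
By optional stopping in $N'$ and the tower property, $\widehat{Y^j}_t=0$ whenever $t\le t_{j-1}$. We bound the variation of each summand in two cases.

*Case 1: $t_j=\infty$.* The summand vanishes at every finite sampling time. Hence $\operatorname{var}_s(\widehat{Y^j})=|Y^j|$ almost surely.

*Case 2: $t_j<\infty$.* Let $h$ be the history at time $t_j$, and let $y_b$ be the value of $Y^j$ determined by $h^b$. From time $t_j$ onwards, $\widehat{Y^j}=\sum_by_bR^{h,b}$. Hence
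$$\operatorname{var}_s(\widehat{Y^j})\le\sum_b|y_b|\big(p_s(b)+\operatorname{var}_s(R^{h,b})\big).$$
Using (5), then (6) and $d\ge2$, we obtain
$$\mathbb E[\operatorname{var}_s(\widehat{Y^j})\mid h]\le(1+6d)\sum_bp_s(b)|y_b|\le10d\,\mathbb E\big[|Y^j|\bigm|h\big].$$

Combining the cases and summing over $j$ gives
$$\mathbb E\operatorname{var}_s(Z)\le10d\,\mathbb E\sum_j|Y^j|\le10d\,V_{|B|}(Z').$$
The last step holds because $\sum_j|Y^j|$ is the variation of $Z'$ sampled at the states of $N'$ with first coordinate $s$.

By (7), $Q'$ is $(10d\eta,|B|)$-close to $N'$. Since $10d|B|\eta\le1/18$, Lemma 5 shows that it is $12d|B|\eta$-close. ∎

## D Proofs of Section 4

### D.1 Proof of Lemma 11

The history determines the arguments of each pending call to $\mathsf{Duel}_0$. When they differ, the environment gives probability $(1+\varepsilon)/2$ to the coin that returns $0$. It changes nothing else. The very first call to $\mathsf{Duel}_0$ has equal arguments, so the initial distribution need not be perturbed.

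By induction on $j$, every call terminates almost surely, and the conditional law of its result depends only on $j$ and its arguments. Independently of the past, the state read after a call is $\uparrow$ with probability $\theta$, and otherwise a uniform permutation. Put
$$a_j=\Pr[\mathsf{Duel}_j(1,0)=0],\qquad b_j=\Pr[\mathsf{Duel}_j(0,1)=1],$$
and let $\delta_j=a_j-b_j$ and $z_j=a_j+b_j$. Initially $\delta_0=\varepsilon$ and $z_0=1$. We maintain the bounds $\delta_j\ge0$ and $2/3\le z_j\le1+\theta$.

**One Level.** Write $a,b,\delta,z$ for the values at level $j-1$. Let $u_c$ be the probability that a level-$j$ call returns $0$, given that it holds $c$ zeros and is about to apply a uniform permutation. Then $u_0=0$ and $u_3=1$.

For $c\in\{1,2\}$, the permuted pair $(r_1,r_2)$ equals each of $(1,0)$ and $(0,1)$ with probability $1/3$. The register $r_3$ is zero with probability $c/3$, and the subcall does not change it. Thus
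$$u_c=\theta\frac c3+(1-\theta)\Big(u_c+\frac a3(u_{c+1}-u_c)+\frac b3(u_{c-1}-u_c)\Big).$$

Set $e_c=u_c-c/3$, $\kappa=3\theta/(1-\theta)=1/333$, and $D=z+\kappa$. The equations become $De_1=ae_2+\delta/3$ and $De_2=be_1+\delta/3$. Their solution is
$$e_1=\frac{\delta(D+a)}{3E},\qquad e_2=\frac{\delta(D+b)}{3E},\qquad E=D^2-ab=\frac{3z^2+\delta^2}4+2\kappa z+\kappa^2.$$

The first subcall of $\mathsf{Duel}_j(x,y)$ has equal arguments and changes nothing. After it, the call returns $y$ with probability $\theta$. Consequently,
$$a_j=\theta+(1-\theta)(\tfrac13+e_1),\qquad b_j=\theta+(1-\theta)(\tfrac13-e_2).\tag{8}$$
Since $E\ge\delta^2$, we have $0\le e_1-e_2=\delta^2/(3E)\le1/3$. Hence $2/3\le z_j\le1+\theta$, and clearly $\delta_j\ge0$.

**Iteration.** If $\varepsilon=0$, all $\delta_j$ vanish. Then (8) gives $v_0(\varphi_k)=\frac23(1-\theta)=0.666$.

Now let $\varepsilon>0$. From (8),
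$$\delta_j=(1-\theta)(e_1+e_2)\ge(1-\theta)\,\delta z/E>0.$$
As $\delta\le z$ and $\kappa\le z$, we have $E\le z(\frac34z+\frac14\delta+3\kappa)$. Therefore
$$\frac1{\delta_j}\le\frac1{1-\theta}\Big(\frac{\frac34(1+\theta)+3\kappa}{\delta_{j-1}}+\frac14\Big)\le\frac{0.77}{\delta_{j-1}}+0.251.$$
For $\varepsilon\ge100\cdot0.77^k$, iterating gives
$$\frac1{\delta_k}\le\frac{0.77^k}\varepsilon+\frac{0.251}{0.23}<\frac{10}9.$$
Thus $v_\varepsilon(\varphi_k)\le1-a_k\le1-\delta_k<0.1$. ∎

### D.2 Proof of Lemma 12

**Tracing Registers.** Divide the path into blocks $c\,{\uparrow}^i\,\pi$, where $c$ is a coin and $\pi$ is a permutation. A block is *short* if $i<k$ and *long* otherwise. Under every policy, almost every path contains a complete long block.

Just before the program reads a coin, exactly one call is active at each level. Write $(j,r)$ for register $r$ of level $j$, where $1\le j\le k$. Initially $(k,3)$ holds $0$ and all other registers hold $1$. A short block has the following effect.

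1. If $i\ge1$, copy $(i,3)$ to $(i+1,1)$. If $i=0$ and $c=\mathsf R$, copy $(1,2)$ to $(1,1)$.
2. Permute level $i+1$ by $\pi$.
3. If $i\ge1$, copy $(i+1,2)$ to $(i,3)$, and copy $(i+1,1)$ to all other registers of levels at most $i$.

So the new content of each register $\rho$ is the old content of a register $F_{c,i,\pi}(\rho)$ that depends only on $\rho$ and the block. At the first occurrence of ${\uparrow}^k$, the program returns the content of $(k,3)$. It returns $1$ exactly when tracing $(k,3)$ backwards through the preceding maps $F$ ends at a register other than $(k,3)$.

**The Unambiguous Automaton.** Let $K$ be the set of words that consist of short blocks followed by $c\,{\uparrow}^k$ and on which the program returns $1$. Then $\varphi_k=KS^\omega$, and $K$ is prefix-free.

A deterministic automaton $\mathcal A_k$ recognizes $K$ by reading from right to left. It stores the traced register, the permutation of the current block, a counter up to $k$, and constantly many bits to check the format. It has $O(k^2)$ states.

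Reversing its edges gives an unambiguous finite automaton for $K$. Add an accepting sink that can be entered from the final state on any letter. The resulting Büchi automaton recognizes $KS^\omega$. It is unambiguous because $K$ is prefix-free.

**The Alternating Automaton.** We use the correspondence between alternation and deterministic right-to-left computation (Chandra, Kozen and Stockmeyer 1981). Define a counter $i_t$, a permutation $\pi_t$ and a register $\rho_t$ by the following rules.

- At a permutation, $i_t=0$, $\pi_t=s_t$ and $\rho_t=\rho_{t+1}$.
- At $\uparrow$, $i_t=\min\{i_{t+1}+1,k\}$, $\pi_t=\pi_{t+1}$ and $\rho_t=\rho_{t+1}$.
- At a coin $c$, the values $i_t$ and $\pi_t$ are fixed constants. If $i_{t+1}=k$, then $\rho_t=(k,3)$. Otherwise $\rho_t=F_{c,i_{t+1},\pi_{t+1}}(\rho_{t+1})$.

On a path with a complete long block, these rules determine $\rho_1$ in finitely many steps. On such a path, $\varphi_k$ holds exactly when $\rho_1\ne(k,3)$.

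Encode the triple with $O(\log k)$ bits. Introduce two automaton states for each bit, asserting that it is $0$ or $1$, and an initial state asserting $\rho_1\ne(k,3)$. The transitions are the rules above in negation normal form. The last rule is written as a disjunction of two cases, guarded by $i_{t+1}=k$ and $i_{t+1}\ne k$. Infinite branches reject.

The rules use only constantly many increments, comparisons and case distinctions, so the formulas have size $(\log k)^{O(1)}$.

Assertions about $i_t$ and $\pi_t$ are resolved correctly within the current block. At the coin of the first long block, the guards therefore determine $\rho_t$ without reference to $\rho_{t+1}$. Backward induction then gives correctness at every earlier position. ∎

### D.3 Proof of Lemma 13

We use two known facts. Consider two MCs on the same $r$ states with the same support, whose corresponding transition probabilities differ by a factor at most $\lambda$.

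- From any state, their probabilities of any parity objective differ by at most $\lambda^{2r}-1$ (Chatterjee 2012, Theorem 4 of the arXiv version).
- If they are irreducible, their stationary probabilities differ by a factor at most $\lambda^{2r}$. This follows from the Markov chain tree theorem (Freidlin and Wentzell 1984), which writes each stationary probability as a ratio of sums of products of $r-1$ transition probabilities.

Record the state of $N^\star$, the memory of $\tau$, and the length of the current run of $\uparrow$. When that length reaches $k$, move to a fresh state $*$ and restart. The nominal probabilities and those chosen by $\tau$ define two irreducible MCs on the same $r=O(\mu k)$ reachable states. Their transition probabilities differ by a factor at most $\lambda=1/(1-\varepsilon)$.

By the second fact, the transition probabilities of their time reversals differ by a factor at most $\lambda^{4r+1}$. An excursion from $*$ in a reversed chain is distributed as the reversal of an original excursion. Hence the probability of $\varphi_k$ is an absorption probability in the product of the reversed chain with $\mathcal A_k$.

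This product has $O(rk^2)$ states. By the first fact, the two probabilities differ by at most
$$\min\big\{1,\ \lambda^{O(r^2k^2)}-1\big\}=O(\mu^2k^4\varepsilon).\qquad∎$$
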